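# Throughput Limits of Provably Safe Single Lane Traffic with Human-driven and Automated Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** While automated vehicles remain a minority, each will be followed by a long run of human drivers. Liu, Ma and Kumar warned that demanding provable safety in this period may push throughput below that of human traffic. We quantify the loss, over all causal controllers, for a single lane at a fixed cruising speed. Safety means that an automated vehicle can stop without any driver behind it colliding or being required to exceed the speed and acceleration limits.

The answer depends on how tightly the drivers, each individually stable, are modeled. For known generic linear laws, the least safe stopping distance is given to first order by a Bode-type integral. For identical string unstable drivers the resulting loss of throughput persists as the automated fraction tends to zero. If the drivers' gains may fluctuate, however slightly, the distance needed with $k$ followers is $\gamma^{k}e^{o(k)}$, where $\gamma$ is their worst-case amplification rate. Randomly mixed traffic then has zero safe throughput below the penetration rate $1-1/\gamma$, and positive safe throughput above it. This holds for linear laws with arbitrary acceleration limits, and for smooth nonlinear laws with sufficiently small limits.

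## I. INTRODUCTION

Intelligent vehicles (IVs) will share the road with human-driven vehicles (HVs) for a long time. Liu, Ma and Kumar [1] sought safety of this whole mixed system, and observed that an IV must therefore brake gently when an HV follows it. They also pointed out that humans gain throughput by following too closely, so that a provably safe system might carry less traffic than a human one. Their theorems assume that humans keep safe distances, and leave this loss undetermined.

Real drivers amplify disturbances [2], so braking that is harmless to the first follower can be too much for the twentieth. We study the least distance $D(k)$ in which an IV can stop while keeping all $k$ followers free of collisions and within their limits. For individually stable drivers on one lane we prove the following.

1. With known generic linear drivers, $D(k)=\bar v\Delta_k+o(k)$, where $\bar v$ is the cruising speed and $\Delta_k$ is an explicit integral (Theorem 1).
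2. With drivers whose gains may fluctuate, $D(k)^{1/k}\to\gamma$. An open loop plan attains this rate, and feedback from exact observation of every driver cannot lower it. For nonlinear drivers the converse requires small acceleration limits (Theorem 2).
3. Under the conditions of item 2, randomly mixed traffic has the critical penetration rate $1-1/\gamma$. When the human runs have geometric lengths, longer IV platoons raise the critical rate (Theorem 3).

Earlier safety guarantees are mostly pairwise [1], [3]. The closest work, by Yu, Zhao and Molnar [4], protects several following HVs with barrier functions, but as soft constraints, since they may be infeasible. Penetration bounds in [5], [6] concern linear stability under given families of controllers. Korbmacher and Tordeux [7] maximize throughput under a long-wave stability condition, and Lazar et al. [8] compute capacity from prescribed headways. Bode integrals were applied to linear vehicle strings in [9], [10]. Farnam and Sarlette [11] obtained impossibility results for nonlinear controllers that communicate at finite speed, and our second converse also uses finite propagation. We borrow further from Thomée's estimates for difference schemes [12], Desoer's treatment of slowly varying systems [13], and the joint spectral radius [14]. We know of no earlier determination of safe throughput over all controllers.

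Section II gives the model and treats tightly modeled drivers. Section III treats loosely modeled drivers. Throughput is computed in Section IV, and Section V concludes.

## II. SAFETY WITH TIGHTLY MODELED HVs

Time is slotted as in [1], with the slot as the unit. Vehicle $0$ is an IV, followed by HVs $1,\dots,k$. Speeds $v_j$, accelerations $a_j$ and gaps $g_j$ obey
$$v_j(t+1)=v_j(t)+a_j(t),\qquad g_j(t+1)=g_j(t)+v_{j-1}(t)-v_j(t).\tag{1}$$
The desired gap $S(v)$ is $C^1$, with $S>0$ and $S'>0$ on $[0,v_{max}]$. Put $e_j=g_j-S(v_j)$, $r_j=v_{j-1}-v_j$ and $\xi_j=(e_j,r_j)$. With reaction delay $\tau\ge0$, an HV applies
$$a_j(t+\tau)=f(\theta_j(t),v_j(t),\xi_j(t)),\qquad f(\theta,v,0)=0.\tag{2}$$
Here $\theta$ lies in a compact set $\Theta$, and $f$ and its first derivatives in $(v,\xi)$ are jointly continuous. For $t\le0$ all vehicles cruise at $\bar v\in(0,v_{max})$ with $\xi_j=0$.

A *scenario* is an allowed choice of the sequences $\theta_j(\cdot)$. A *policy* selects $a_0(t)$ as an arbitrary function of all states and choices up to time $t$. It is *safe* if in every scenario:

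- all gaps are nonnegative, and all speeds lie in $[0,v_{max}]$;
- $a_0\in[a^i_{min},a^i_{max}]$, and $a_j\in[a^h_{min},a^h_{max}]$ for $j\ge1$.

Both intervals contain $0$ in their interior. We set $\eta=\max(-a^h_{min},a^h_{max})$ and
$$D(k)=\inf_{\text{safe policies}}\ \sup_{\text{scenarios}}\ \sum_{t\ge0}v_0(t).$$

The linearization at speed $w$, with $(\alpha,\beta)=\partial_\xi f(\theta_j(t),w,0)$ and $H=S'(w)$, is
$$\begin{aligned}r_j(t+1)&=r_j(t)+a_{j-1}(t)-a_j(t),\\ e_j(t+1)&=e_j(t)+r_j(t)-Ha_j(t),\\ a_j(t+\tau)&=\alpha e_j(t)+\beta r_j(t).\end{aligned}\tag{3}$$
The model is *linear* if $S(v)=d+Hv$, $\theta=(\alpha,\beta)$ and $f=\alpha e+\beta r$. Then (3) is exact.

Write $\hat a(\zeta)=\sum_t a(t)\zeta^t$. If $\theta$ is constant and an input $\kappa(t)$ is added to $a_j(t)$, then (3) gives
$$\hat a_j=G\,\hat a_{j-1}+\frac{(1-\zeta)^2}{P}\,\hat\kappa,\qquad G=\frac FP,\tag{4}$$
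where
$$F=\zeta^{\tau+1}\big(\alpha\zeta+\beta(1-\zeta)\big),\qquad P=(1-\zeta)^2+F+H\alpha\zeta^{\tau+1}(1-\zeta).$$
The driver is individually stable when $P$ has no zero in $|\zeta|\le1$. In that case $\alpha=P(1)\neq0$ and $G(1)=1$. The driver is *string unstable* if $\|G\|_\infty=\max_{|\zeta|=1}|G|>1$.

**Rule for Tightly Modeled HVs:** The model is linear, and driver $j$ keeps a constant $\theta_j$ known to the IV. Every $\theta\in\Theta$ is individually stable and has $\alpha\ne2\beta$, so that $G$ has no zero on the unit circle.

Let $\Pi_j=G_1\cdots G_j$ and $\Pi_0=1$. Define
$$\Delta_k=\frac1\pi\int_{-\pi}^{\pi}\frac{\max_{0\le j\le k}\log|\Pi_j(e^{i\omega})|}{|1-e^{i\omega}|^2}\,d\omega.\tag{5}$$

**Theorem 1.** Under this rule, $D(k)=\bar v\Delta_k+o(k)$, uniformly in $\theta_1,\dots,\theta_k$.

Both directions use one approximation. Let $k\varphi(\omega)$ be the integrand in (5). Each $\log|G_j(e^{i\omega})|$ is smooth and even, and vanishes at $0$. Hence $\varphi$ is even, bounded and Lipschitz, uniformly in $k$ and the parameters.

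Fix $\varepsilon>0$. Take a Fejér mean $\psi$ of $\varphi$ with $|\psi-\varphi|\le\varepsilon$, of degree independent of $k$ and the parameters. Let $U_\pm$ be the real polynomials with
$$\operatorname{Re}U_\pm(e^{i\omega})=|1-e^{i\omega}|^2(\psi(\omega)\pm2\varepsilon).$$
They have bounded coefficients, and $U_\pm(1)=0$. The identity $\frac1\pi\int_{-\pi}^{\pi}\frac{1-\cos n\omega}{|1-e^{i\omega}|^2}d\omega=n$ gives
$$\mu_\pm:=-kU_\pm'(1)=\frac k\pi\int_{-\pi}^{\pi}(\psi\pm2\varepsilon)\,d\omega,\qquad|\mu_\pm-\Delta_k|\le6\varepsilon k.\tag{6}$$
In the rest of this section, constants may depend on $\varepsilon$, and $k$ is large.

### A. IV Stopping

Let $h_j(t)$ be the Taylor coefficients of $e^{-kU_+}\Pi_j$, which sum to $1$. Let $u(t)=\min\{1,\exp(-t/k^{2/3})\}$.

**Protocol for an IV Leading Tightly Modeled HVs:** Drive at $v_0(t)=\bar v\sum_s h_0(s)u(t-s)$.

*Proof of the upper bound.* By (4), $v_j=\bar v\,h_j*u$. On a fixed strip around the imaginary axis define
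$$\Psi_j(z)=\log\big(e^{-kU_+}\Pi_j\big)(e^z),\qquad\Psi_j(0)=0.$$
Then $|\Psi_j''|\le Ck$, and $\mu_j=\Psi_j'(0)$ is real. Since $\psi+2\varepsilon\ge\varphi+\varepsilon$, we have $\operatorname{Re}\Psi_j(i\omega)\le-ck\omega^2$ for $|\omega|\le\pi$. For $s=\pm k^{-1/2}$ it follows that
$$\operatorname{Re}\Psi_j(s+i\omega)\le s\mu_j-ck\omega^2+Ck(|s\omega|+s^2)\le s\mu_j-\tfrac c2k\omega^2+C.$$
Cauchy's formula on the two circles $|\zeta|=e^s$ yields
$$|h_j(t)|\le Ck^{-1/2}e^{-|t-\mu_j|/\sqrt k}.$$
Because $\log u$ is $k^{-2/3}$-Lipschitz,
$$\left|\frac{v_j(t)}{\bar v\,u(t-\mu_j)}-1\right|\le\sum_s|h_j(s)|\big(e^{|s-\mu_j|k^{-2/3}}-1\big)=O(k^{-1/6}).$$
Thus all speeds lie in $(0,v_{max})$. Also $|a_j|\le\bar v\|h_j\|_1k^{-2/3}\le Ck^{-2/3}$. Individual stability then gives $|\xi_j|\le Ck^{-2/3}$, so all gaps are positive and the protocol is safe. Its stopping distance is
$$\bar v\sum_sh_0(s)\Big(s+\sum_{t\ge0}u(t)\Big)=\bar v\mu_++O(k^{2/3}).$$
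Now use (6). ∎

### B. Necessity of the Distance

*Proof of the lower bound.* Take a safe policy with stopping distance $D$. The coefficients of $\hat a_0\Pi_j=\hat a_j$ are bounded, so $|\hat a_0\Pi_j|\le Ck$ on $|\zeta|=e^{-1/k}$.

On the unit circle, $k\operatorname{Re}U_-\le\max_j\log|\Pi_j|$. Both sides change by $O(1)$ between the two circles. The maximum principle therefore gives $|\hat a_0e^{kU_-}|\le Ck$ for $|\zeta|\le e^{-1/k}$. Expand $U_-(e^z)$ at $z=0$. For $\zeta=e^{-s+i\omega}$ with $1/k\le s\le1$ and $|\omega|\le\pi$, we obtain
$$|\hat a_0(\zeta)|\le Ck\exp\big(-\mu_-s+C_1k(s^2+\omega^2)\big).\tag{7}$$

Let $y(t)=\sum_{0\le n<t}(\bar v-v_0(n))$. Then $\hat y=-\zeta^2\hat a_0/(1-\zeta)^2$, and $y(t)\ge\bar vt-D$ for every integer $t$. Put $M=\lceil10C_1k\rceil$ and $T=\lfloor\mu_--\varepsilon k\rfloor$. We may assume $T>0$.

Let $Y$ be the coefficient of $\zeta^{M+T}$ in $\hat y(\zeta)\big(\frac{1+\zeta}2\big)^{2M}$. It is a binomial average of $y$ centered at $T$, so $Y\ge\bar vT-D$. On the other hand,
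$$\Big|\frac{1+\zeta}2\Big|^2=e^{-s}\,\frac{\cosh s+\cos\omega}{2}\le e^{-s+s^2-\omega^2/10}.$$
Together with (7), Cauchy's estimate gives
$$|Y|\le Cks^{-2}\exp(-\varepsilon ks+C_2ks^2).$$
For a fixed small $s>0$ this tends to zero. Hence $D\ge\bar v(\Delta_k-7\varepsilon k)-C$. Since $\varepsilon$ is arbitrary, Theorem 1 follows. ∎

## III. SAFETY WITH LOOSELY MODELED HVs

The protocol above relies on drivers never departing from their laws. We now drop this assumption and also allow nonlinear laws.

**Rule for Loosely Modeled HVs:** Each driver may choose any $\theta_j(t)\in\Theta$ in every slot. We assume the following.

**(A1)** With zero input, one driver's system (3) is exponentially stable, uniformly over sequences $\theta(\cdot)$ and fixed speeds $w\in[0,v_{max}]$.

**(A2)** For some $\varepsilon>0$, $\max_{\theta,\theta'}|f(\theta,v,\xi)-f(\theta',v,\xi)|\ge\varepsilon|\xi|$ whenever $v\in[0,v_{max}]$ and $|\xi|\le1$.

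These drivers never disturb steady traffic. They only misjudge their response to an existing disturbance.

For a chain of $m$ copies of (3) at speed $w$, let $h(t,s)$ be the response $a_m(t)$ to a unit input $a_0(s)$. By (A1), for some $\rho<1$,
$$|h(t,s)|\le C^m\rho^{t-s}.\tag{8}$$
Let $\Gamma_m(w)$ be the supremum of $\sum_s|h(t,s)|$ over times and scenarios. It is submultiplicative in $m$, and continuous in $w$ by (8). For every constant $\theta$ we have $\Gamma_m\ge\|G\|_\infty^m\ge1$. Define
$$\gamma(w)=\lim_m\Gamma_m(w)^{1/m}=\inf_m\Gamma_m(w)^{1/m},\qquad\gamma=\max_{0\le w\le\bar v}\gamma(w).$$
The maximum exists by upper semicontinuity.

**Theorem 2.** Suppose the HVs obey the loose rule.

(i) For any acceleration limits, $\limsup_k D(k)^{1/k}\le\gamma$, and open loop policies achieve this bound.

(ii) There is $\eta_0>0$, independent of $k$, such that $\lim_k D(k)^{1/k}=\gamma$ whenever $\eta\le\eta_0$. For a linear model this holds for every $\eta$.

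The rate can be estimated from a single driver. By (8), there is an integer $\Lambda$, independent of $m$, such that lags $t-s>\Lambda m$ contribute at most $1/4$ to $\sum_s|h(t,s)|$. So in some scenario
$$|h(t,s)|\ge\frac{\Gamma_m(w)}{2(\Lambda m+1)}\quad\text{for some }0\le t-s\le\Lambda m.\tag{9}$$
If $\gamma_2(w)$ is the worst-case $\ell^2$ gain of one driver, then $|h(t,s)|\le\gamma_2(w)^m$. Consequently
$$\max_\theta\|G_{\theta,w}\|_\infty\le\gamma(w)\le\gamma_2(w).$$

For example, let $f=f_0(v,\xi)+\theta\cdot\xi$ with $|\theta|\le\varepsilon$. Here $f_0$ is any $C^1$ law whose linearizations $G_w$ are individually stable on $[0,v_{max}]$. For small $\varepsilon>0$, (A1) and (A2) hold, and the small gain theorem gives
$$\gamma=\max_{0\le w\le\bar v}\|G_w\|_\infty+O(\varepsilon).\tag{10}$$

### A. IV Stopping

Along a trajectory, write
$$f(\theta,v,\xi)=\Big(\int_0^1\partial_\xi f(\theta,v,s\xi)\,ds\Big)\xi,\qquad S(v+a)-S(v)=\Big(\int_0^1S'(v+sa)\,ds\Big)a.$$
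The trajectory then solves exactly a time-varying system of the form (3), which we call its *secant system*. Its coefficients are uniformly close to those at speed $w$ when $\xi$ and $v-w$ have been small for $\tau+1$ slots.

**Lemma 1.** There is $\eta_1>0$ with the following property. Suppose the vehicle ahead of an HV always has acceleration at most $\eta_1$ in magnitude and speed within $\eta_1$ of $[0,v_{max}]$. Then the secant system of that HV is exponentially stable, with uniform constants. In particular, $\sup_t|\xi_j(t)|\le C\sup_t|a_{j-1}(t)|$.

*Proof.* Choose $N$ so that all $N$-step transition matrices in (A1) have norm at most $1/4$. While $|\xi_j|\le\delta$, the HV's speed is within $\delta$ of its leader's and changes by $O(\delta)$ per slot. For small $\delta$ and $\eta_1$, compactness shows that the $N$-step matrices of the secant system have norm at most $1/2$. Thus $|\xi_j|\le\delta$ up to time $t$ implies $|\xi_j(t+1)|\le C\eta_1$. Taking $C\eta_1\le\delta$ closes the induction. ∎

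**Protocol for an IV Leading Loosely Modeled HVs:** Fix $\gamma_1>\gamma$ and a small $c_0>0$. Drive at $v_0(t)=\bar v\lambda^t$, where $1-\lambda=c_0\gamma_1^{-k}$.

*Proof of Theorem 2(i).* Each $w\in[0,\bar v]$ has a neighborhood on which $\Gamma_m\le\gamma_1^m/2$ for some $m$. Take a finite cover and a common multiple of these integers. By submultiplicativity, one $m$ then works on all of $[0,\bar v]$.

We claim the following for small $\delta$. Suppose that $1-\lambda\le\delta$, that $|a_i(t)|\le A\lambda^t$ with $A\le\delta$, and that $v_i$ stays within $\delta$ of $[0,\bar v]$. Then
$$|\xi_{i+l}(t)|+|a_{i+l}(t)|\le C_mA\lambda^t\quad(1\le l\le m),\qquad|a_{i+m}(t)|\le\gamma_1^mA\lambda^t.$$

The first bound follows by applying Lemma 1 to the $m$ drivers in turn. This also shows that the kernel $\tilde h$ of their secant chain satisfies a bound of the form (8). Choose $N$, independent of small $\delta$, so that lags above $N$ contribute at most $1/4$ to $\sum_s|\tilde h(t,s)|\lambda^{s-t}$.

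The other terms involve only the last $N+\tau+1$ slots. In those slots all coefficients are within $o(1)$, as $\delta\to0$, of their values at a single speed $w\in[0,\bar v]$. The sum is therefore at most $\Gamma_m(w)+1/4+o(1)\le\gamma_1^m$. This proves the claim.

Induction over blocks of $m$ drivers gives
$$|\xi_j(t)|+|a_j(t)|\le Cc_0\gamma_1^{j-k}v_0(t),\qquad|v_j(t)-v_0(t)|\le\sum_{i\le j}|r_i(t)|\le C'c_0v_0(t),$$
with $C,C'$ independent of $k$. For small $c_0$ these bounds maintain the hypotheses of the claim. They also imply every safety constraint, including $v_j>0$. The stopping distance is $\bar v\gamma_1^k/c_0$. ∎

### B. Necessity of the Distance

An IV that sees a wave behind it may try to cancel it. However, its response advances by at most one vehicle per slot. Drivers far behind can use a wave to start a larger one before that response arrives, and can repeat this down the chain.

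Since $D(k)\ge\bar v$, we may assume $\gamma>1$. Fix $w^*\in[0,\bar v]$ with $\gamma(w^*)=\gamma$, fix a safe policy, and write $z_j(t)=|\xi_j(t)|$. No constant below depends on $k$ or on the policy. From (1),
$$S(v_j(t+1))-S(v_j(t))=e_j(t)+r_j(t)-e_j(t+1).$$
Since $S'>0$ and $a_{j-1}(t)=a_j(t)+r_j(t+1)-r_j(t)$, there is $C_0\ge1$ with
$$|a_j(t)|+|a_{j-1}(t)|\le C_0\max\{z_j(t),z_j(t+1)\},\qquad|v_j(t)-v_{j-1}(t)|\le z_j(t).\tag{11}$$

**Lemma 2.** There is $c_1>0$ such that for every $m\ge1$ there are $\delta_m,C_m>0$ with the following property. Put $K_m=c_1\gamma^m/m^3$ and $n_m=\tau+\Lambda m$. Suppose that in some scenario
$$z_j(t)=A>0,\qquad|v_j(t)-w^*|\le\delta_m,\qquad n_m+2\le j\le k-m,$$
and let $A<B\le\min\{K_mA,\delta_m\}$. Then some scenario has a point $(j',t')$, with $j\le j'\le j+m$, at which $z_{j'}(t')=A'\ge B$ and the speed differs from $v_j(t)$ by at most $C_mB+C_0A'$. For a linear model one may take $\delta_m=\infty$.

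*Proof.* First consider (3) at $w^*$. Fix $\theta_0\in\Theta$, and let $\chi$ be the acceleration of a driver with parameter $\theta_0$ after a unit input $\kappa$ at time $0$. By (4), $1/\hat\chi=P/(1-\zeta)^2$. So a unit impulse equals $\sum_{l\ge0}b_l\chi(\cdot-l)$ with $|b_l|\le C(l+1)$.

Insert this expansion in (9), select the largest term, and shift time. We obtain a parameter schedule for $m$ drivers whose response to $\chi$, at some time $n\le\Lambda m$, is a number $R$ with
$$|R|\ge c\,\Gamma_m(w^*)/m^3\ge c\,\gamma^m/m^3.$$

Now form two scenarios that agree with the given one before time $t$ and differ from each other only in $\theta_j(t)$. By (A2), choose these two values so that the accelerations $a_j(t+\tau)$ differ by at least $\varepsilon A$. In both scenarios, driver $j$ uses $\theta_0$ after time $t$, and drivers $j+1,\dots,j+m$ use the schedule above from time $t+\tau$.

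The IV acts identically before $t$, and $a_i(s)$ depends on $a_{i-1}$ only at times before $s$. Hence $a_{j-1}(s)$ is the same in both scenarios for $s\le t+n_m$.

Write $a_{j+m}(t+\tau+n)=\Phi(x,a_j(t+\tau))$. Here $x$ lists the common inputs $a_{j-1}(s)$ for $t\le s\le t+n_m$, and the states and pending accelerations of drivers $j,\dots,j+m$ at time $t$. The function $\Phi$ is $C^1$. At the equilibrium with speed $w^*$, its derivative in the last argument is $R$.

Suppose that in both scenarios $z<B$ throughout the box $[j,j+m]\times[t,t+n_m+1]$. By (11), the arguments of $\Phi$ are then within $O_m(\delta_m)$ of that equilibrium. For small $\delta_m$, the two values of $\Phi$ differ by at least $|R|\varepsilon A/2$. In a linear model this needs no smallness. By (11) again, one scenario has
$$z\ge|R|\varepsilon A/(4C_0)\ge K_mA\ge B$$
somewhere in the box, provided $c_1$ is small. This is a contradiction.

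So one scenario has a point of the box with $z\ge B$. Take one nearest to $(j,t)$ in lattice distance. Along a shortest path to it, all earlier points have $z<B$. Summing (11) along this path gives the speed bound. ∎

*Proof of Theorem 2(ii).* For $\eta\le\eta_1$, Lemma 1 gives
$$z_j(t)\le C\eta\quad\text{for all }j\ge2\text{, in every scenario.}\tag{12}$$
In a linear model (12) holds for every $\eta$. Fix $m_0$ with $K_{m_0}\ge2$. Take any $m\ge m_0$ with $K_m\ge2$, and a small $\delta>0$ depending on $m$. Let $D$ be the worst-case stopping distance of the policy, which we may assume finite.

*Starting point.* Put $j_0=n_m+2$. Choose $0<w_1<w_2<\bar v$, both within $\delta$ of $w^*$, and take any scenario. Since there is no collision, driver $j_0$ never advances more than $D+j_0S(\bar v)$. Its speed therefore falls to $w_1$ or below within $(D+j_0S(\bar v))/w_1$ slots.

Among the speed changes that carry it across $[w_1,w_2]$, one has size at least $c/(D+1)$, with $c$ depending on $m$ and $\delta$. By (11), one endpoint of that slot has amplitude $z=A_0\ge c/(D+1)$ and speed within $\delta+C_0A_0$ of $w^*$.

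*Iteration.* From a point of amplitude $A_i$ and driver index at most $k-m$, apply Lemma 2 in one of two ways.

- If $K_mA_i\le\delta$, take a *long step*, with block length $m$ and $B=K_mA_i$.
- Otherwise take a *short step*, with block length $m_0$ and $B=2A_i$.

The amplitude at least doubles at each step. Summing geometric series shows that the speed at the $i$th point is within
$$(1+2C_m)\delta+2(C_0+C_{m_0})A_i\tag{13}$$
of $w^*$.

Before a long step we have $A_i\le\delta$, so (13) and $B$ are at most $\delta_m$ if $\delta$ is small. For short steps, use (12) to choose $\eta_0\le\eta_1$ so that the second term of (13) is at most $\delta_{m_0}/2$. This choice does not depend on $m$, and it also gives $B\le\delta_{m_0}$. For small $\delta$ the first term is at most $\delta_{m_0}/2$ as well. Thus every step is legitimate. In a linear model $\delta_m=\delta_{m_0}=\infty$, so $\eta$ is unrestricted.

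*Conclusion.* By (12) the iteration must end, and it can end only when the driver index exceeds $k-m$. Short steps begin above amplitude $\delta/K_m$, so their number is bounded independently of $k$. Hence there are at least $k/m-O(1)$ long steps, and
$$\frac c{D+1}\,K_m^{k/m-O(1)}\le C\eta.$$
Thus $\liminf_k D(k)^{1/k}\ge K_m^{1/m}$. The right side tends to $\gamma$ as $m\to\infty$. ∎

## III-bis. THE ROLE OF THE BRAKING LIMIT

For linear models, both lower bounds survive if the only requirements on HVs are nonnegative gaps and $a_j\ge a^h_{min}$. So they are not artifacts of the other limits.

To see this, let $\bar A$ be the supremum of $|a_j(t)|$ over vehicles, times and scenarios. It is finite by stability. By stability again, the distance from the IV to any HV is at most $Ck^2(\bar A+1)$.

If $\bar A$ is large, some HV has $a_j(t)\ge\bar A/2$. Then $v_j(t+1)\ge\bar A/4$ or $v_j(t)\le-\bar A/4$. The braking limit forces $|v_j|\ge\bar A/8$, with constant sign, for $c\bar A$ slots after $t$ in the first case and before $t$ in the second. The distance to the IV changes by at least $c'\bar A^2$ in those slots. Hence $\bar A\le Ck^2$, and both converse proofs tolerate this polynomial factor.

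## IV. THROUGHPUT RESULTS

Consider an infinite lane of vehicles of length $\ell$ cruising at $\bar v$, with a fraction $p$ of IVs. A *platoon* is a maximal group of consecutive IVs, and a *run* is a maximal group of consecutive HVs.

Knowing the arrangement, a designer chooses the IVs' gaps and a causal policy, which may be centralized. The design is *safe* if, whenever an HV directly ahead of a platoon brakes to a standstill at $a^h_{min}$, all vehicles behind it satisfy the safety constraints in every scenario.

The throughput of a design is $\bar v$ divided by the upper limit of the mean spacing. Let $Q$ be its supremum over safe designs. Purely human traffic, which carries no such guarantee, has throughput $\bar v/(\ell+S(\bar v))$.

**Lemma 3.** In a safe design, the gaps of a platoon followed by $k$ HVs sum to at least $D(k)-C$. Conversely, a gap of $D(k)+C$ at the head of each platoon, with constant gaps inside it, admits a safe design.

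*Proof.* Let the HV ahead brake, and fix the choices of all drivers outside the run. The platoon's last IV then follows a safe policy in the sense of Section II. It travels at most the sum of the platoon's gaps plus the braking distance of that HV.

Conversely, let every platoon behind the incident start, within one slot, a safe policy with distance at most $D(k)+1$. All its members use the same acceleration. No vehicle reverses, so the head gaps suffice. ∎

In *random mixing*, each vehicle is an IV independently with probability $p$. Statements about random arrangements hold with probability one.

**Theorem 3.**

(i) Suppose the HVs obey the tight rule, with independent identically distributed parameters. Under random mixing,
$$\lim_{p\to0}Q=\frac{\bar v}{\ell+S(\bar v)+\bar v\Delta},\qquad\Delta=\frac1\pi\int_{-\pi}^{\pi}\frac{\big(\mathbb E\log|G(e^{i\omega})|\big)^+}{|1-e^{i\omega}|^2}\,d\omega.$$
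For identical drivers, $\Delta>0$ exactly when they are string unstable.

For the remaining parts, suppose the HVs obey the loose rule, and that the model is linear or $\eta\le\eta_0$.

(ii) Under random mixing, $Q=0$ for $p<1-1/\gamma$, and $Q>0$ for $p>1-1/\gamma$.

(iii) Suppose platoon and run lengths are independent, with identically distributed platoons of mean length $n$ and geometric runs. Then the threshold in (ii) becomes
$$\frac{n(\gamma-1)}{\gamma+n(\gamma-1)}.$$

(iv) If $\gamma>1$, the best arrangement with IV fraction $p$ has $Q=\gamma^{-(1+o(1))/p}$ as $p\to0$.

*Proof.* Under random mixing, runs of length $k$ occur with frequency $p^2(1-p)^k$ per vehicle. Lemma 3 and the law of large numbers give
$$\frac{\bar v}Q=\ell+(1-p)S(\bar v)+\sum_{k\ge1}p^2(1-p)^k\,\mathbb ED(k)+O(p).\tag{14}$$

For (i), the law of large numbers gives $k^{-1}\max_{j\le k}\log|\Pi_j|\to(\mathbb E\log|G|)^+$ at each frequency. Since $\varphi$ is uniformly bounded, Theorem 1 yields $\mathbb ED(k)/k\to\bar v\Delta$. Short runs have bounded $D(k)$, because adding followers cannot decrease it. Now use $\sum_k kp^2(1-p)^k=1-p$ in (14).

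Part (ii) follows from Theorem 2 and the root test in (14).

In (iii), a run continues with probability $q=1-p/(n(1-p))$. The same argument gives $Q>0$ if $q\gamma<1$ and $Q=0$ if $q\gamma>1$.

For (iv), evenly spaced IVs attain the stated value. Conversely, fix $1<\gamma_1<\gamma$, so that $D(k)\ge c\gamma_1^k$. Consider a long initial segment ending with a complete run. It has $\nu\le p+o(1)$ runs per vehicle. By Lemma 3 and Jensen's inequality, its mean spacing is at least
$$c\,\nu\,\gamma_1^{(1-p+o(1))/\nu}-C.$$
For small $p$ this is least at the largest $\nu$. Let $\gamma_1\to\gamma$. ∎

By (10), a string unstable law with small relative error $\varepsilon$ has critical rate $1-1/\max_w\|G_w\|_\infty+O(\varepsilon)$, under the condition on $\eta$ above. The critical rate does not tend to zero with the error.

We end with an example in closed form. Take $\tau=0$ and $S(v)=d+Hv$ with $H\le1$, so that the time headway is at most one slot. Let
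$$a=\frac{(1+\theta_1)(e+r)+\theta_2e}{H},\qquad\theta\in[0,\varepsilon]^2,\qquad2H(1-2\varepsilon)>1.$$
In the coordinates $(e+r,e)$ the transition matrix is $-M$, where
$$M=\begin{pmatrix}(1+\theta_1)(1+1/H)-2&1+\theta_2(1+1/H)\\ \theta_1&\theta_2\end{pmatrix}.$$
The entries of $M$ are nonnegative and nondecreasing in $\theta$. At $\theta=(\varepsilon,\varepsilon)$ we have $\det(I-M)=2-4\varepsilon-1/H>0$ and $M_{22}<1$, so (A1) holds. The impulse response there alternates in sign and dominates all others in magnitude. Hence
$$\gamma=\Gamma_1=|G(-1)|=\frac1{2H(1-2\varepsilon)-1}.$$

For $\varepsilon>0$ the critical rate is therefore $2-2H(1-2\varepsilon)$. This equals $17.6\%$ when $H=0.95$ and $\varepsilon=0.02$. For $\varepsilon=0$ the tight rule applies, with $G=\zeta/(H+(1-H)\zeta)$, and the identity preceding (6) gives $\Delta=1-H$. The IVs must then supply exactly the headway by which the humans fall short of one slot.

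## V. CONCLUDING REMARKS

The loss of throughput anticipated in [1] is unavoidable when IVs must protect string unstable followers. With known linear drivers it amounts to a fixed extra headway per driver. With fluctuating gains it becomes a sharp threshold in the penetration rate, which sensing and communication cannot move.

These are worst-case results for one lane, one cruising speed and a common desired gap. Zero throughput refers to an infinite lane, where rare long runs dominate the mean spacing. We have not decided the critical case $p=1-1/\gamma$. For nonlinear drivers with large acceleration limits we prove only the achievability half, since their waves may saturate before a limit is reached.
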